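# Asymptotic Normality of Backfitting under Cross Validated Bandwidths: A Sharp Threshold for Gaussian Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the local linear backfitting estimator of an additive regression when its bandwidths minimize cross validation, generalized cross validation or Mallows' criterion. The errors and the kernel are Gaussian, and the regressors have a smooth positive density. The search runs from $n^{-a}$ to a multiple of $n^{-b}$, where $0<b<a<\min(2b,1/2)$. The selected bandwidths need not be close to any nonstochastic sequence. Consider the studentized estimator at an interior point, centered at its fixed bandwidth conditional mean. If $b>1/(2\alpha+2)$, it is asymptotically standard normal and independent of the bandwidths, uniformly over bounded additive regressions whose component of interest is Hölder of order $\alpha\le2$ at that point. Uniform normality fails if $b<1/(2\alpha+2)$, and also at equality when the Hölder constant is large. For each fixed bounded additive regression, normality holds at almost every point with no smoothness at all. For arbitrary selection rules on the same range, normality holds in measure over the evaluation point. This last result extends to bivariate marginal integration and two stage estimators.

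**Keywords and Phrases.** additive nonparametric regression; backfitting; cross validation; stochastic bandwidths; inference after selection.

**JEL classifications.** C12; C14.

## 1 Introduction

Let $\{(Y_i,X_i)\}_{i=1}^n$ be a random sample from the additive model

$$Y=m(X)+\epsilon,\qquad m(x)=m_0+\sum_{j=1}^d m_j(x_j),\qquad E\,m_j(X_j)=0. \tag{1}$$

Each $m_j$ can be estimated at a univariate rate (Stone, 1985). Kernel based estimators include backfitting (Buja et al., 1989), marginal integration (Linton and Nielsen, 1995) and two stage procedures (Kim et al., 1999). For nonstochastic bandwidths, backfitting is analyzed by Opsomer and Ruppert (1997) and Wand (1999), and its smooth version by Mammen et al. (1999) and Hiabu et al. (2022). Kim and Choi (2026) study simultaneous inference in additive models.

Martins-Filho and Yang (2004) observed that the normal limits available to them did not describe the estimators people compute. A data driven bandwidth depends on the same errors as the estimator, and the two may interact. Lacking a theory of this interaction, they compared the estimators by simulation, with normal errors and a Gaussian kernel, and recommended backfitting. This paper determines when the interaction changes the limit distribution.

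The usual approach is to show that $\hat h/h_n\to1$ for a nonstochastic $h_n$, and then to apply stochastic equicontinuity. See Härdle et al. (1988) and, for smooth backfitting, Mammen and Park (2005) for the first step, and Li and Li (2010) for the second. The first step uses global smoothness and a risk with one well separated minimum. If the risk has several nearly equal minima, the errors decide among them. In parametric model selection, such near ties destroy uniform normal approximations (Leeb and Pötscher, 2005). Bounds that are uniform in the bandwidth (Einmahl and Mason, 2005) do not give a limit law. The critical values of Armstrong and Kolesár (2018) protect against every rule, but they grow like $\sqrt{\log\log n}$ on polynomially wide ranges.

Under the assumptions listed in the abstract, I show that cross validation needs no such adjustment below a critical bandwidth, whatever the shape of the risk.

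1. If $m_1$ is Hölder of order $\alpha\le 2$ at $x$, the critical bandwidth has order $n^{-1/(2\alpha+2)}$. When the search stays polynomially below it, the normal limit holds uniformly (Theorem 1). Away from $x$, and for the other components, only boundedness is required.
2. The exponent is sharp (Theorem 2). Beyond it, the interaction anticipated by Martins-Filho and Yang occurs, even with independent regressors.
3. For each bounded measurable additive regression, the normal limit holds at almost every $x$ (Theorem 3). Stone (1984) proved that cross validation is optimal for every bounded density. Theorem 3 is a distributional result of similar generality in the unknown function.
4. For every rule with values in the search range, including plug-in rules, the normal limit holds in measure over $x$ (Theorem 4).

To my knowledge, the first three results are new even for $d=1$. The theorems concern the stochastic part of the estimator. Corollary 1 adds the bias when all components are Hölder.

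The exponent has a simple explanation. At bandwidths of order $h$, random fluctuations keep distinct valleys of the criterion at least about $h^{-1/2}$ apart in height. The part of the noise that drives the estimator at $x$ moves the criterion by about $1+\sqrt{nh}\,h^\alpha$. The two are comparable when $nh^{2\alpha+2}$ is of order one.

Section 2 defines the estimators and criteria, Section 3 states the results and Section 4 concludes. Proofs are in the appendix.

## 2 Estimators under Study

Write $y=(Y_1,\dots,Y_n)'$, $\mu=(m(X_1),\dots,m(X_n))'$ and $\epsilon=y-\mu$. Let $K$ be a kernel, $K_h(u)=K(u/h)/h$ and $R_K=\int K^2$. The density of $X$ is $f$, with marginals $f_j$.

### 2.1 Backfitting Estimator

Let $h=(h_1,\dots,h_d)$ and $r(u)=(1,u)'$. Define

$$\hat\Gamma_j(t)=\frac1n\sum_iK_{h_j}(X_{ij}-t)\,(rr')\Big(\frac{X_{ij}-t}{h_j}\Big),\qquad \hat L_j(t,s)=(1,0)\,\hat\Gamma_j(t)^{-1}r\Big(\frac{s-t}{h_j}\Big)K_{h_j}(s-t).$$

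The local linear smoother is $S_jy(t)=n^{-1}\sum_i\hat L_j(t,X_{ij})y_i$. Let $S_j^\circ y$ be this function minus its sample mean. Functions are identified with their vectors of sample values when needed. The backfitting estimator solves

$$\hat m_{j,h}=S_j^\circ\Big(y-\sum_{k\ne j}\hat m_{k,h}\Big),\qquad j=1,\dots,d. \tag{2}$$

The fitted values are $H_hy=\bar y+\sum_j\hat m_{j,h}$. By Lemma 1, all quantities below are well defined on an event whose probability tends to one. They may be defined arbitrarily elsewhere.

For fixed $h$, we have $\hat m_{1,h}(x)=w_h(x)'y$, where $w_h(x)$ depends only on the regressors. With $\sigma^2$ the error variance, put

$$se_h(x)=\sigma\|w_h(x)\|,\qquad T_h(x)=\frac{\hat m_{1,h}(x)-w_h(x)'\mu}{se_h(x)},\qquad \beta_h(x)=\frac{w_h(x)'\mu-m_1(x)}{se_h(x)}. \tag{3}$$

The usual $t$-ratio is $T_h+\beta_h$. Under normal errors, $T_h$ is exactly standard normal for nonstochastic $h$.

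### 2.2 Bandwidth Selection Criteria

The bandwidths are chosen jointly by minimizing

$$Q(h)=\|\Omega_h(I-H_h)y\|^2+c_h, \tag{4}$$

in one of three forms:

- cross validation: $\Omega_h=\mathrm{diag}\{(1-H_{h,ii})^{-1}\}$ and $c_h=0$;
- generalized cross validation: $\Omega_h=(1-n^{-1}\mathrm{tr}H_h)^{-1}I$ and $c_h=0$;
- Mallows' criterion: $\Omega_h=I$ and $c_h=2\sigma^2\,\mathrm{tr}H_h$.

## 3 Asymptotic Distributions and Bandwidth Selection

**Assumption 1** *The dimension $d\ge1$ is fixed. $X$ takes values in $[0,1]^d$, where $f$ is positive and twice continuously differentiable. The error is $N(0,\sigma^2)$ and independent of $X$.*

**Assumption 2** *$K$ is the standard normal density. The search range is $\Theta_n=[n^{-a},\bar h]^d$, where $\bar h=\bar c\,n^{-b}$, $\bar c>0$ and $0<b<a<\min(2b,1/2)$.*

**Assumption 3** *The functions $m_1,\dots,m_d$ are Borel measurable and bounded in absolute value by $L$.*

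Assumption 1 places no further limit on the dependence among the regressors. Let $\hat h$ be any measurable minimizer of (4) over $\Theta_n$, and let $Z$ be standard normal and independent of the data. Define

$$D_n(m,x)=\sup_\phi\big|E\phi(T_{\hat h}(x),\log\hat h)-E\phi(Z,\log\hat h)\big|.$$

The supremum is over 1-Lipschitz functions bounded by one, which may also depend measurably on the regressors. Thus $D_n\to0$ expresses both asymptotic normality and asymptotic independence from $\hat h$. It implies that

$$\Delta_n(m,x)=\sup_z|P(T_{\hat h}(x)\le z)-\Phi(z)|\to0.$$

### 3.1 Uniform Normality at a Given Point

For $x\in[0,1]$ and $\alpha\in(0,2]$, let $\mathcal M(\alpha,L,x)$ consist of the regressions (1) that satisfy Assumption 3 and, for some $|p|\le L$,

$$|m_1(t)-m_1(x)-p(t-x)|\le L|t-x|^\alpha\quad\text{for all }t\in[0,1]. \tag{5}$$

**Theorem 1** *Suppose Assumptions 1 and 2 hold, $x\in(0,1)$, $\alpha\in(0,2]$ and $b(2\alpha+2)>1$. Then, for every $L$,*

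$$\sup_{m\in\mathcal M(\alpha,L,x)}D_n(m,x)\to0.$$

*Proof* See appendix.

The mean squared error optimal exponent $b=1/(2\alpha+1)$ satisfies $b(2\alpha+2)>1$. This gives a result for the $t$-ratio itself.

**Corollary 1** *Suppose Assumptions 1 and 2 hold with $b=1/(2\alpha+1)$ and $\alpha\in(1/2,2]$, and let $x\in(0,1)$. Consider the regressions satisfying Assumption 3 whose components all satisfy (5) at every point. Uniformly over this class,*

$$\sup_z\left|P\left(\frac{\hat m_{1,\hat h}(x)-m_1(x)}{se_{\hat h}(x)}\le z\right)-E\,\Phi\big(z-\beta_{\hat h}(x)\big)\right|\to0.$$

*Proof* See appendix.

The $t$-ratio therefore behaves as if the bandwidths had been chosen from an independent copy of the errors. Suppose a critical value gives conditional coverage of at least $1-\tau$ at each fixed $h\in\Theta_n$, as do those based on a bias bound (Armstrong and Kolesár, 2020). Then it gives that coverage asymptotically at $\hat h$. For $\alpha=2$, the search may run from $n^{-a}$ to $\bar c\,n^{-1/5}$ for any $a\in(1/5,2/5)$.

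### 3.2 Sharpness of the Threshold

**Theorem 2** *Suppose Assumptions 1 and 2 hold, $x\in(0,1)$ and $\alpha\in(0,2]$. Suppose either that $b(2\alpha+2)<1$ and $L>0$, or that $b(2\alpha+2)=1$ and $L$ is sufficiently large. Then, for each of the three criteria,*

$$\liminf_{n\to\infty}\ \sup_{m\in\mathcal M(\alpha,L,x)}\Delta_n(m,x)>0.$$

*Proof* See appendix.

The regressions used in the proof have one nonzero component, and its global Hölder norm of order $\alpha$ is bounded. Global smoothness of order $\alpha$ therefore does not move the threshold. For bounded second derivatives, the critical bandwidth has order $n^{-1/6}$.

### 3.3 Regressions without Smoothness

**Theorem 3** *Suppose Assumptions 1–3 hold and $m$ is fixed. Then $D_n(m,x)\to0$ for Lebesgue almost every $x\in(0,1)$.*

*Proof* See appendix.

The exceptional set does not depend on $n$, and convergence holds along the full sequence.

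### 3.4 Other Rules and Estimators

For $d=2$, consider also the marginal integration estimator and both two stage estimators, as defined in Section 2 of Martins-Filho and Yang (2004). Use product Gaussian kernels and equal bandwidths in the two stages. These estimators are linear in $y$, so (3) defines $T_h$ for them.

**Theorem 4** *Suppose Assumptions 1 and 2 hold, and let $\tilde h$ be any measurable function of the data with values in $\Theta_n$. For backfitting, and for the three other estimators when $d=2$,*

$$\int_0^1\sup_z|P(T_{\tilde h}(x)\le z)-\Phi(z)|\,dx\to0,$$

*uniformly over regressions and selection rules.*

*Proof* See appendix.

This covers the plug-in rules of Opsomer and Ruppert (1998) and of Martins-Filho and Yang, once truncated to $\Theta_n$. The proof averages over $x$, an idea found in Nychka (1988) and Wschebor (1992). It is much easier than the other proofs and gives no information about a prescribed point.

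## 4 Conclusion

Under Assumptions 1–3, a cross validated bandwidth need not converge for the usual normal approximation to hold. Uniform validity at a point is governed by the smoothness of one component at that point and by the upper end of the search range. The critical order $n^{-1/(2\alpha+2)}$ exceeds the order that is optimal for estimation. For a fixed regression, failure is confined to a null set of points.

The proofs use normal errors to rescale and remove directions of the noise, and they use the analyticity of the Gaussian kernel. Other error laws and wider search ranges are not covered. In particular, I do not claim that $a<2b$ is necessary.

## 5 Appendix

**Notation.** Take $\sigma=1$. Neither $Q$ nor $T_h$ changes when a constant is added to $m$, so constants in $m$ are ignored. The letters $C,c$ denote positive constants that do not depend on $n$, on $h$, or on $m$ within the class considered. Sample averages are written $P_n$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to the law of $X$, and $\Pi_j\varphi(t)=E(\varphi(X)\mid X_j=t)$. Put

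$$\delta=n^{-(1-a)/2},\qquad \kappa_h(u)=h^{-1}e^{-u^2/(8h^2)},\qquad A_h=(I-H_h)'\Omega_h^2(I-H_h).$$

Then $Q(h)=y'A_hy+c_h$. Since $a+b<1$, the ratio $(\delta+\bar h)/\sqrt{\bar h}$ tends to zero polynomially.

A term is $\tilde O(r_n)$ if it is at most $r_n(\log n)^C$, uniformly in $h\in\Theta_n$, outside an event of probability $O(n^{-10})$. Such bounds come from Bernstein's inequality, or from tail bounds for Gaussian linear and quadratic forms. They are applied on nets of polynomial size and extended by Lipschitz continuity (Lemma 1(b)).

Replacing sample averages by expectations in Section 2.1 defines $\Gamma_j$, $L_j$, $\mathcal S_j$, $\mathcal S_j^\circ$ and $\mathcal H_h$. A star denotes the adjoint under the law of $X$. Thus

$$\mathcal S_j\varphi(t)=E\,L_j(t,X_j)\varphi(X),\qquad \mathcal S_j^*\varphi(s)=E\,L_j(X_j,s)\varphi(X).$$

Set $\mathcal A_h=(I-\mathcal H_h)^*(I-\mathcal H_h)$.

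For a smooth compactly supported $v$ with $\int v^2=1$ and Fourier transform $\hat v$, put $E_sv=v-2K_s*v+K_s*K_s*v$ and

$$\Psi_v(s)=\int v\,E_sv=\frac1{2\pi}\int(1-e^{-s^2\omega^2/2})^2|\hat v(\omega)|^2\,d\omega.$$

This function takes values in $[0,1]$ and has a positive derivative on $(0,\infty)$.

For $N=2^k\le n<2N$, let $\mathcal G_n$ be the set of points $e^{-i/k}$, with $i$ an integer, in $[(2N)^{-a}/e,\ e\bar cN^{-b}]$. It has $O(\log^2n)$ elements and depends only on $N$. Put $k_g(t)=\sqrt g\,K_g(t-x)/f_1(t)$.

**Condition T.** *For some $\gamma\in(0,(2b-a)/8]$, all large $n$ and all $g\in\mathcal G_n$, there is a nonstochastic function $\psi_g$ on $[0,1]$ such that*

$$\|\psi_g-k_g\|_2\le Cn^{-\gamma},\qquad\|\psi_g\|_1\le Cn^{-b/2+2\gamma},\qquad\sup_{h\in\Theta_n}\Big|\int\psi_g\,(\Pi_1\mathcal A_hm)f_1\Big|\le Cn^{(b-1)/2-2\gamma}.$$

Lemma 4 shows that Condition T implies $D_n\to0$. Lemmas 1–4 are proved at the end, without using the theorems.

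**Theorem 1.** *Proof* Choose $\gamma\in(0,(2b-a)/8]$ with $(2\alpha+2)\gamma\le b(1+\alpha)-1/2$. Let $\ell=n^{-b+2\gamma}$ and

$$\psi_g(t)=\sqrt g\,\{K_g(t-x)-K_\ell(t-x)\}/f_1(t).$$

Then $\|\psi_g-k_g\|_2\le C\sqrt{g/\ell}\le Cn^{-\gamma}$ and $\|\psi_g\|_1\le C\sqrt g$. The function $\psi_gf_1$ integrates affine functions to zero, apart from exponentially small tails outside $[0,1]$. By Lemma 2(b), the last quantity in Condition T is at most

$$C\sqrt g\,\ell^\alpha\le Cn^{-b/2-b\alpha+2\alpha\gamma}\le Cn^{(b-1)/2-2\gamma}.$$

The constants are uniform over $\mathcal M(\alpha,L,x)$, so Lemma 4 completes the proof. ∎

**Corollary 1.** *Proof* Let $m_j^\circ=m_j-P_nm_j$, and let $\bar m_j$ solve (2) with $\mu$ in place of $y$. In the notation of the proof of Lemma 1,

$$(I+\hat{\mathcal N})(\bar m_j-m_j^\circ)_j=(S_j^\circ m_j-m_j^\circ)_j.$$

The right side is $O(\bar h^\alpha)$ because $S_j$ reproduces affine functions. This remains true on the complex neighborhoods of Lemma 1(b). By Cauchy's inequality, $\bar m_1(x)-m_1^\circ(x)$ and its gradient in $\log h$ are $O(\bar h^\alpha)$.

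Moreover, $P_nm_1=\tilde O(n^{-1/2})$ and $\|w_h\|\asymp(nh_1)^{-1/2}$, while the gradient of $w_h$ has norm $O(\|w_h\|)$. Since $n\bar h^{2\alpha+1}$ is constant, $\beta_h$ is Lipschitz in $\log h$ with a fixed constant, with probability tending to one.

Apply Theorem 1 to upper and lower Lipschitz approximations of the indicator of $\{T+\beta_h\le z\}$. The boundedness of the normal density makes the approximation uniform in $z$. ∎

**Theorem 2.** *Proof* *Step 1: a risk with two minima.* Let $\chi$ be even, smooth and compactly supported, with $\chi(0)=1$. Put $v(t)=c_M\chi(t/M)\cos t$, where $c_M>0$ makes $\int v^2=1$. As $M\to\infty$, the probability density $|\hat v|^2/2\pi$ concentrates at $\pm1$. Hence $\Psi_v$ converges, with its derivatives and locally uniformly on $(0,\infty)$, to $\Psi_0(s)=(1-e^{-s^2/2})^2$. For $0<s<\bar s$, define

$$\Lambda(s)=\frac{\Psi_v(\bar s)-\Psi_v(s)}{1/s-1/\bar s}.$$

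If $M\to\infty$ and then $\bar s\to\infty$, the function $\Lambda$ converges locally in $C^2$ to $\Lambda_0(s)=se^{-s^2/2}(2-e^{-s^2/2})$. The logarithm of $\Lambda_0$ has a negative second derivative in $s^2$. So $\Lambda_0$ has a unique maximizer $s_0$, and it is nondegenerate.

For $s\le\bar s/2$ we have $\Lambda(s)\le2s$. By the mean value theorem, $\Lambda(s)\le\max_{s\le u\le\bar s}u^2\Psi_v'(u)$, and $u^2\Psi_0'(u)\to0$ as $u\to\infty$. These bounds exclude maximizers that are very small or very large. Thus, for $\bar s$ large and then $M$ large, $\Lambda$ has a unique maximizer $s_*$, close to $s_0$.

Next let

$$\lambda(s)=\sqrt s\int K_s\,(E_{\bar s}v-E_{s_*}v).$$

Moving the convolutions onto $K_s$ and using dominated convergence gives, as $M\to\infty$,

$$\lambda(s)/c_M=\sqrt s\,e^{-s^2/2}\{\Psi_0(\bar s)-\Psi_0(s_*)\}+o(1),\qquad s\in\{s_*,\bar s\}.$$

We may therefore fix $\bar s$ and $M$ so that also $\lambda(s_*)>\lambda(\bar s)$.

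Put $B=R_K/\Lambda(s_*)$ and

$$\rho(s)=B\Psi_v(s_1)+R_K\sum_j1/s_j,\qquad s\in(0,\bar s]^d.$$

Lowering the first coordinate from $\bar s$ to $s_1$ changes $\rho$ by $(1/s_1-1/\bar s)(R_K-B\Lambda(s_1))$. So $\rho$ has exactly two minimizers, $s^1=(s_*,\bar s,\dots,\bar s)$ and $s^2=(\bar s,\dots,\bar s)$.

*Step 2: expansion of the criterion.* Let $g=\bar h/\bar s$ and $\theta^2=B/(ng^2f_1(x))$. Up to a centering constant, take $m_1(t)=\theta v((t-x)/g)$, and take $m_j=0$ for $j>1$. Condition (5) holds with $p=0$ and constant $C\theta g^{-\alpha}=O(n^{b(1+\alpha)-1/2})$. Also $\theta\to0$. Under either hypothesis of the theorem, $m\in\mathcal M(\alpha,L,x)$ for large $n$.

Write $h_-=\min_jh_j$. Lemma 2(a) gives

$$\mu'A_h\mu=g^{-1}\{B\Psi_v(h_1/g)+\tilde O(\delta+\bar h)\}.$$

By Lemma 1, $H_{h,ii}=O(n^{a-1})$ and $\|H_h\|_F^2=O(n^a)$. Expanding $\Omega_h$ then shows, for all three criteria, that

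$$\mathrm{tr}A_h+c_h=n+\|H_h\|_F^2+O(n^{2a-1}).$$

By Lemma 1(a) and (8), $\|H_h\|_F^2=\sum_j\|S_j\|_F^2+O(1)$. By (9), (10) and Bernstein's inequality,

$$P_n\hat L_j(t,X_j)^2=\frac{R_K+\tilde O(\delta+\bar h)}{h_jf_j(t)}$$

for $t$ at distance at least $h_j\log n$ from the boundary. The remaining rows contribute $\tilde O(1)$ to $\|S_j\|_F^2$. Averaging over rows gives $\|S_j\|_F^2=\{R_K+\tilde O(\delta+\bar h)\}/h_j$. Consequently,

$$Q(h)=\|\epsilon\|^2+g^{-1}\rho(h/g)+g^{-1/2}G_n(h/g)+\tilde O\big((\delta+\bar h)/h_-\big), \tag{6}$$

where

$$G_n(h/g)=\sqrt g\,\{\epsilon'(A_h-I)\epsilon-\mathrm{tr}(A_h-I)+2\epsilon'A_h\mu\}.$$

Lemma 1 gives $\|A_h-I\|_F\le Ch_-^{-1/2}$ and $\|A_h\mu\|\le Cg^{-1/2}$, also on complex neighborhoods. This has two consequences. First, $g\{Q(h)-\|\epsilon\|^2\}=\rho(h/g)(1+o_p(1))$ uniformly, so $\hat h/g$ approaches $\{s^1,s^2\}$ in probability. Second, termwise bounds on the Taylor series show that the gradients in $s$ of $G_n(s)$ and $T_{gs}$ are $O_p(1)$, uniformly on compact sets.

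Near $s^1$ and $s^2$, the remainder in (6) is $o_p(g^{-1/2})$. Over a slowly shrinking neighborhood of $s^i$, the minimum of $Q$ is therefore

$$\|\epsilon\|^2+g^{-1}\min\rho+g^{-1/2}\{G_n(s^i)+o_p(1)\}.$$

Thus the sign of $\Xi_n+o_p(1)$, where $\Xi_n=G_n(s^2)-G_n(s^1)$, decides which neighborhood is selected.

*Step 3: the limit.* The quadratic part of $\Xi_n$ has bounded Frobenius norm and operator norm $O(\sqrt g)$. By diagonalization, it is conditionally asymptotically normal and independent of any finite set of linear forms with bounded variances.

Every subsequence has a further subsequence along which its conditional variance converges in law, to a bounded variable $V$. Along it, $(T_{gs^1},T_{gs^2},\Xi_n)$ converges to a vector $(T^1,T^2,\Xi)$ that is centered normal given $V$. By Lemma 2(a) and (11),

$$\mathrm{Cov}(T^1-T^2,\Xi\mid V)=2\sqrt{B/R_K}\,\{\lambda(s_*)-\lambda(\bar s)\}>0.$$

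In particular, $\Xi$ has no atom at zero. So $T_{\hat h}$ converges to $T=T^11\{\Xi>0\}+T^21\{\Xi<0\}$, and

$$E(T\mid V)=\frac{\mathrm{Cov}(T^1-T^2,\Xi\mid V)}{\sqrt{2\pi\,\mathrm{Var}(\Xi\mid V)}}>0.$$

Hence no subsequence of $T_{\hat h}$ converges to the standard normal law. ∎

**Theorem 3.** *Proof* Let $\gamma=(2b-a)/8$, and consider all $n\in[N,2N)$ together, where $N=2^k$. Apply Lemma 1(b) to the union of their search ranges. It gives a nonstochastic space $\mathcal V$ of dimension $O(\log^{2d}N)$ that approximates every $\Pi_1\mathcal A_hm$ within $N^{-1}$ in the supremum norm.

Partition $[0,1]$ into intervals $J$ with lengths between $\ell$ and $2\ell$, where $\ell=N^{-b+4\gamma}$. Let $\mathsf P_J$ be the orthogonal projection in $L^2(f_1)$ onto $\{\varphi1_J:\varphi\in\mathcal V\}$. For $x\in J$, define

$$\psi_g=k_g1_J-\mathsf P_Jk_g.$$

This function is supported in $J$, has bounded $L^2$ norm and is orthogonal to $\mathcal V$. The second and third bounds of Condition T follow.

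For a unit vector $e\in L^2(f_1)$, we have $\int k_g\,ef_1=\sqrt g\,(K_g*e)(x)$. By Young's inequality, its square integrates over $x$ to at most $Cg$. Summing over orthonormal bases gives

$$\sum_{g\in\mathcal G_n}\sum_J\int_J\|\mathsf P_Jk_g\|_2^2\,dx\le(\log N)^CN^{-4\gamma}.$$

So $\|\mathsf P_Jk_g\|_2\le N^{-\gamma}$ for all $g\in\mathcal G_n$, except for $x$ in a set of measure at most $(\log N)^CN^{-2\gamma}$.

Remove also the points within $N^{-b+\gamma}$ of an endpoint of some $J$. These have measure $O(N^{-3\gamma})$. At all other points, $\|k_g1_{J^c}\|_2$ is exponentially small, and the first bound of Condition T holds.

The measures of the removed sets are summable over $k$. By the Borel–Cantelli lemma, Condition T holds for almost every $x$, and Lemma 4 applies. ∎

**Theorem 4.** *Proof* With probability tending to one, the weights of each estimator satisfy, for all $x$ and $h$,

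$$w_{h,i}(x)=w^\circ_{h,i}(x)+O(1/n),\qquad|w^\circ_{h,i}(x)|\le C\kappa_{h_1}(X_{i1}-x)/n,\qquad\sum_iw^\circ_{h,i}(x)=1. \tag{7}$$

For backfitting this is Lemma 1(a). For the other estimators, note that $nh_1h_2\ge n^{1-2a}$. Bernstein's inequality therefore bounds the density estimates, and the eigenvalues of the scaled bivariate moment matrices, away from zero and infinity.

For marginal integration, the bivariate local linear weights at $(x,z)$ sum to one and are at most $C\kappa_{h_1}(X_{i1}-x)\kappa_{h_2}(X_{i2}-z)/n$ in absolute value. Averaging over the sample values of $z$ gives (7).

For the two stage estimators, the first stage matrix has entries bounded by $C\{1+\kappa_{h_2}(X_{i2}-X_{l2})\}/n$. By (8), applying $S_1$ to it gives entries $O(1/n)$, and (7) follows.

The argument for Lemma 1(b) extends these upper bounds to complex neighborhoods. By (7), weights $w^\circ_{h,i}$ summing to at least $1/2$ are carried by $O(nh_1)$ observations. Hence $\|w_h\|\asymp(nh_1)^{-1/2}$. It follows that $w_h/\|w_h\|$ is Lipschitz in $\log h$ and that, given the regressors,

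$$\iint|\mathrm{Cov}(T_h(x),T_h(x'))|\,dx\,dx'\le C\bar h.$$

Partition $\Theta_n$ into $O(\log^{2d}n)$ cells $\mathcal C$ of side at most $1/\log n$ in $\log h$, with representatives $h_{\mathcal C}$. For each $x$, replacing $h$ by its representative changes $T_h(x)$ by $O_p((\log n)^{-1/2})$, uniformly in $h$.

Let $\phi$ be bounded and 1-Lipschitz. Jointly normal standard variables satisfy $|\mathrm{Cov}(\phi(T),\phi(T'))|\le|\mathrm{Cov}(T,T')|$. Integrating against the sign of the covariance and using the Cauchy–Schwarz inequality, we obtain, given the regressors,

$$\int\big|\mathrm{Cov}\big(1\{\tilde h\in\mathcal C\},\phi(T_{h_{\mathcal C}}(x))\big)\big|\,dx\le C\sqrt{\bar h}.$$

Summing over cells shows that $\int|E\phi(T_{\tilde h}(x))-E\phi(Z)|\,dx\to0$. Finitely many such $\phi$ control the Kolmogorov distance to $\Phi$ within any given tolerance. ∎

**Lemma 1** *Under Assumptions 1–3, the following hold for all $h\in\Theta_n$, outside an event of probability $O(n^{-10})$ that depends only on the regressors.*

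*(a) System (2) has a unique solution, and $|\hat L_j(t,s)|\le C\kappa_{h_j}(s-t)$. The weights satisfy $w_{h,i}(x)=\hat L_1(x,X_{i1})/n+O(1/n)$, and $H_h-\sum_jS_j$ has entries $O(1/n)$. The matrices $S_j$, $H_h$ and $A_h$ have bounded absolute row and column sums, and hence bounded operator norms. The operator $\mathcal H_h-\sum_j\mathcal S_j$ has a bounded integral kernel.*

*(b) These objects, and $\mathcal A_h$, extend holomorphically in $\log h$ to polydiscs of a fixed radius, with bounds of the same order. All vectors $A_h\mu$ lie within $n^{-1}$ of one subspace of dimension $O(\log^{2d}n)$. The same holds for the functions $\mathcal A_hm$ in the supremum norm.*

*(c) For each nonstochastic $\varphi$ with $|\varphi|\le1$, we have $\max_i|(A_h\varphi)_i-\mathcal A_h\varphi(X_i)|=\tilde O(\delta)$. Here the exceptional event may depend on $\varphi$.*

*Proof* The eigenvalues of $\Gamma_j(t)$ are bounded away from zero and infinity. Bernstein's inequality gives, uniformly in $t,s,h$ and $j\ne k$,

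$$P_n\kappa_{h_j}(X_j-t)\le C,\qquad P_n\kappa_{h_j}(X_j-t)\kappa_{h_k}(X_k-s)\le C, \tag{8}$$

and $\hat\Gamma_j-\Gamma_j=\tilde O(\delta)$. Therefore

$$|L_j(t,s)|\le C\kappa_{h_j}(s-t),\qquad|\hat L_j(t,s)-L_j(t,s)|\le\tilde O(\delta)\,\kappa_{h_j}(s-t). \tag{9}$$

(a) Consider tuples of bounded functions $\varphi_j(x_j)$ with the supremum norm. Define $\hat{\mathcal N}\varphi=(S_j^\circ\sum_{k\ne j}\varphi_k)_j$, and let $\mathcal N$ be its population version.

For $k\ne j$, the function $\Pi_j\varphi_k$ has $C^2$ norm at most $C\|\varphi_k\|_\infty$, and $\mathcal S_j\varphi_k=\mathcal S_j\Pi_j\varphi_k$. So $\mathcal N$ is within $O(\bar h^2)$ of the compact operator

$$\mathcal N_0\varphi=\Big(\sum_{k\ne j}(\Pi_j\varphi_k-E\varphi_k)\Big)_j.$$

If $(I+\mathcal N_0)\varphi=0$, then each $\varphi_j$ is continuous and centered, and $\Pi_j\sum_k\varphi_k=0$ for all $j$. Thus $E(\sum_k\varphi_k)^2=0$, and positivity of $f$ gives $\varphi=0$. By the Fredholm alternative, $I+\mathcal N_0$ is invertible. Hence $\mathcal R=(I+\mathcal N)^{-1}$ is uniformly bounded for large $n$.

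To pass to the sample, I use the device of Anselone (1971). Let $\|\varphi\|_\infty\le1$. Up to a constant and an error $\tilde O(\delta)$, the $k$th entry of $\hat{\mathcal N}\varphi$ is an average of the functions $L_k(\cdot,s)$ with bounded coefficients. For $j\neq k$, (8), (9) and Bernstein's inequality give

$$\sup_s\|(S_j^\circ-\mathcal S_j^\circ)L_k(\cdot,s)\|_\infty=\tilde O(n^{a-1/2}).$$

So $\|(\hat{\mathcal N}-\mathcal N)\hat{\mathcal N}\|\to0$. The identity

$$(I-\mathcal R\hat{\mathcal N})(I+\hat{\mathcal N})=I-\mathcal R(\hat{\mathcal N}-\mathcal N)\hat{\mathcal N}$$

shows that $I+\hat{\mathcal N}$ has a bounded left inverse. It is an inverse because $\hat{\mathcal N}$ has finite rank.

The solution of (2) is

$$(S_j^\circ y)_j-(I+\hat{\mathcal N})^{-1}\hat{\mathcal N}(S_j^\circ y)_j.$$

When $y$ is a coordinate vector, (8) shows that the centering terms and the second term are $O(1/n)$. This gives the claims for $w_h$ and $H_h$. It also gives $\Omega_h=I+O(n^{a-1})$, and hence the claim for $A_h$. The population calculation is identical.

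(b) For the bandwidth $h_je^{z_j}$, replace $K(u)$ by $K(ue^{-z_j})$ and keep all other scalings, which cancel in $\hat L_j$. For small complex $z_j$, this kernel and its $z_j$-derivative, multiplied by $1+u^2$, are bounded by $Ce^{-u^2/8}$. By (8), $\hat\Gamma_j$ and $\hat{\mathcal N}$ change by $O(|z|)$. Their required inverses therefore stay bounded on a polydisc of fixed radius, and the proof of (a) applies there. The population operators are treated in the same way.

Cover $\log\Theta_n$ by $O(\log^dn)$ polydiscs of half that radius. On each, Cauchy's inequality bounds the Taylor term with multi-index $\nu$ by $C2^{-|\nu|}$. Truncate at degree $C\log n$, apply the coefficients to $\mu$ or $m$, and take the span.

(c) Say that a matrix *matches* a population operator if both are bounded in the supremum norm and they agree at the sample points up to $\tilde O(\delta)$ on each bounded nonstochastic function. By telescoping, matching is preserved under sums and products.

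By (9) and Bernstein's inequality, $S_j$ matches $\mathcal S_j$ and $S_j'$ matches $\mathcal S_j^*$. Sample centering matches population centering, and $\Omega_h$ matches $I$.

Now let $\hat{\mathcal N}$ act on tuples of sample vectors, and $\mathcal N$ on tuples of bounded functions on $[0,1]^d$. We have

$$(I+\hat{\mathcal N})^{-1}=I-\hat{\mathcal N}+(I+\hat{\mathcal N})^{-1}\hat{\mathcal N}^2,$$

and the last term has entries $O(1/n)$ by (8). Its population analogue has a bounded kernel. So both inverses and their adjoints are bounded in the supremum norm. They match by the identity

$$(I+\hat{\mathcal N})^{-1}\varphi-\mathcal R\varphi=-(I+\hat{\mathcal N})^{-1}(\hat{\mathcal N}-\mathcal N)\mathcal R\varphi$$

and its analogue for adjoints. Thus $A_h$ matches $\mathcal A_h$. Uniformity in $h$ follows from a net and (b). ∎

**Lemma 2** *Suppose Assumptions 1 and 2 hold.*

*(a) Fix $v$ as in the notation above. Let $t_0$ range over a compact subset of $(0,1)$, let $g\in[n^{-a},\bar h]$, and put $\varphi=v((x_j-t_0)/g)$. Then*

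$$\max_i|(A_h\varphi)_i-E_{h_j}\varphi(X_{ij})|=\tilde O(\delta+\bar h),$$

$$\frac{\varphi'A_h\varphi}{ngf_j(t_0)}=\Psi_v(h_j/g)+\tilde O(\delta+\bar h),\qquad\frac{\varphi'\varphi}{ngf_j(t_0)}=1+\tilde O(\delta+\bar h).$$

*(b) If $x\in(0,1)$ and $m\in\mathcal M(\alpha,L,x)$, there are affine functions $p_h$ with bounded coefficients such that, on $[0,1]$,*

$$|\Pi_1\mathcal A_hm(t)-p_h(t)|\le C(|t-x|^\alpha+\bar h^\alpha).$$

*Proof* Let $t$ be at distance at least $h_j\log n$ from the boundary. The diagonal entries of $\Gamma_j(t)$ are $f_j(t)+O(h_j^2)$, and its off-diagonal entries are $h_jf_j'(t)+O(h_j^2)$. Inverting, and expanding $1/f_j(s)$ about $t$, gives

$$L_j(t,s)=K_{h_j}(s-t)/f_j(s)+O(h_j^2)\,\kappa_{h_j}(s-t). \tag{10}$$

For bounded functions $\varphi$ of $x_j$, it follows that on compact subsets of $(0,1)$,

$$\mathcal S_j\varphi=K_{h_j}*\varphi+O(h_j^2),\qquad\mathcal S_j^*\varphi=\{K_{h_j}*(\varphi f_j)\}/f_j+O(h_j^2).$$

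(a) Both $\varphi$ and $\varphi-K_{h_j}*\varphi$ are bounded, have $L^1$ norm $O(g)$, and are negligible near the boundary. On such functions, operators with bounded kernels contribute $O(g)$, and so do $\mathcal S_k$ and $\mathcal S_k^*$ for $k\ne j$. By Lemma 1(a), $\mathcal H_h$ and $\mathcal H_h^*$ therefore act on them as convolution with $K_{h_j}$, up to $O(\bar h)$.

Thus $\mathcal A_h\varphi=E_{h_j}\varphi+O(\bar h)$, and Lemma 1(c) gives the first claim. The other two follow from Bernstein's inequality, since $\varphi$ is supported on an interval of length $O(g)$.

(b) Call an additive function *regular* if its components are bounded and its first component is within $C(|t-x|^\alpha+\bar h^\alpha)$ of an affine function with bounded coefficients. If $\varphi$ is regular, so is $\Pi_1\varphi$, because the other components contribute a $C^2$ function.

The formulas following (10) show that $\mathcal S_1\varphi=\mathcal S_1\Pi_1\varphi$ and $\mathcal S_1^*\varphi=\mathcal S_1^*\Pi_1\varphi$ are regular too. Away from $x$, only their boundedness is needed.

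Now $\mathcal H_h\varphi=E\varphi+\sum_j\zeta_j$, where the $\zeta_j$ are bounded functions of $x_j$ satisfying $\zeta_j=\mathcal S_j^\circ(\varphi-\sum_{k\ne j}\zeta_k)$. The equation for $j=1$ shows that $\mathcal H_h$ preserves regularity.

For the adjoint, put $\eta=\mathcal R^*(\varphi,\dots,\varphi)$ and $\zeta_j=(\mathcal S_j^\circ)^*\eta_j$. These functions are bounded, $\eta_j=\varphi-\sum_{k\ne j}\zeta_k$, and $\mathcal H_h^*\varphi=E\varphi+\sum_j\zeta_j$. So $\mathcal H_h^*$ also preserves regularity. Hence $\Pi_1\mathcal A_hm$ is regular. ∎

The next lemma is the main step. It does not locate the minimizer of $Q$. It shows that, wherever the minimizer falls, no distant bandwidth comes close to a tie. The rescaling of the noise is inspired by Chatterjee (2019). The monotonicity argument is related to the proof that Gaussian processes have unique maximizers (Kim and Pollard, 1990).

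**Lemma 3** *Suppose Assumptions 1–3 hold, and let $\gamma\in(0,b/2)$. There is $c>0$ such that, for large $n$ and with probability at least $1-n^{-c}$, the set*

$$\{\log h:\ h\in\Theta_n,\ Q(h)\le\min Q+n^{b/2-\gamma}\}$$

*has diameter at most $n^{-c}$. The statement is uniform over the regressions in Assumption 3.*

*Proof* Put $\Delta=n^{b/2-\gamma}$. Fix $v$, a coordinate $j$ and a scale $g\in[n^{-a},\bar h]$. Let $q(h)=\Psi_v(h_j/g)\in[0,1]$. For a continuous $F$ on $\Theta_n$, let $\mathrm{osc}(F,\Delta)$ be the oscillation of $q$ on $\{F\le\min F+\Delta\}$.

*Step 1: tilting the criterion.* Choose $r\asymp n^b$ translates of $v(\cdot/g)$ with disjoint supports in $[1/4,3/4]$. Evaluated at the $j$th regressor and normalized, they give orthonormal vectors $u_1,\dots,u_r$.

Let $\mathsf P$ be the projection onto the part of their span that is orthogonal to the subspace in Lemma 1(b). This removes only $O(\log^{2d}n)$ dimensions. By Lemmas 1 and 2(a),

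$$\|\mathsf PA_h\mu\|\le n^{-1},\qquad\|\mathsf PA_h\|_F\le C\sqrt r,\qquad\mathrm{tr}(\mathsf PA_h)=rq(h)+\tilde O(\sqrt r).$$

For $t\in[0,1]$, let $\epsilon_t=\epsilon+tr^{-1/2}\mathsf P\epsilon$, and let $Q_t$ be the criterion computed from $\mu+\epsilon_t$. Given the regressors, the Kullback–Leibler divergence of $\epsilon_t$ from $\epsilon$ is at most $t^2$. Their total variation distance is therefore at most $t$. Moreover, uniformly in $t$,

$$Q_t(h)-Q(h)=\frac{2t}{\sqrt r}\,\epsilon'\mathsf PA_h(\mu+\epsilon)+\frac{t^2}r\,\epsilon'\mathsf PA_h\mathsf P\epsilon=2t\sqrt r\,q(h)+\tilde O(1).$$

The remainder is at most $\Delta$ for large $n$. With $F_t=Q+2t\sqrt r\,q$, we obtain

$$E\,\mathrm{osc}(Q,\Delta)\le t+E\,\mathrm{osc}(Q_t,\Delta)\le t+E\,\mathrm{osc}(F_t,3\Delta)+O(n^{-1}).$$

*Step 2: most tilts have small oscillation.* Let $\mathcal U_i=\{F_{i\tau}\le\min F_{i\tau}+3\Delta\}$ for $i=1,\dots,l$, where $l\tau\le1$. Take $h\in\mathcal U_i$ and $h'\in\mathcal U_{i+1}$. Adding the inequalities

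$$F_{i\tau}(h)\le F_{i\tau}(h')+3\Delta,\qquad F_{(i+1)\tau}(h')\le F_{(i+1)\tau}(h)+3\Delta$$

gives $q(h')-q(h)\le3\Delta/(\tau\sqrt r)$. Since $0\le q\le1$, telescoping yields

$$\frac1l\sum_{i=1}^l\mathrm{osc}(F_{i\tau},3\Delta)\le\frac1l+\frac{3\Delta}{\tau\sqrt r}.$$

Take $l=\lceil n^{\gamma/3}\rceil$ and $\tau=l^{-2}$. Averaging the bound of Step 1 over $t=i\tau$ gives $E\,\mathrm{osc}(Q,\Delta)\le Cn^{-\gamma/3}$.

*Step 3: all coordinates and scales.* Apply Markov's inequality for every $j$ and every $g=\bar he^{-i}\ge n^{-a}$, $i=0,1,\dots$. With probability $1-O(n^{-\gamma/6}\log n)$, all these oscillations are at most $n^{-\gamma/6}$.

Each $h_j$ lies in $[g/e,g]$ for one such $g$. The function $\Psi_v$ is increasing, and its derivative is bounded below near $[1/e,1]$. So any two near minimizers satisfy $|\log h_j-\log h_j'|\le Cn^{-\gamma/6}$ for every $j$. ∎

**Lemma 4** *Suppose Assumptions 1–3 and Condition T hold at $x\in(0,1)$. Then $D_n(m,x)\to0$, uniformly over regressions for which Condition T holds uniformly.*

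*Proof* For $g\in\mathcal G_n$, let $u_g$ be the unit vector proportional to the sample values of $\psi_g$, and put $\xi_g=u_g'\epsilon$. Bounding the Taylor series of Lemma 1(b) term by term gives

$$E\sup_h\sqrt n\,|(P_n-E)(\psi_g\mathcal A_hm)|=O(\log^dn).$$

By Markov's inequality, with probability at least $1-n^{-c}$ and for all $g\in\mathcal G_n$, this supremum is at most $n^{\gamma/2}$, and

$$P_n(\psi_g-k_g)^2\le n^{-\gamma},\qquad P_n|\psi_g|\le n^{-b/2+5\gamma/2}.$$

Also, $P_nk_g^2$ is bounded away from zero and infinity. We work on this event.

By Lemma 1(a), (9) and (10),

$$w_{h,i}(x)=\frac{k_{h_1}(X_{i1})}{n\sqrt{h_1}}+\frac{\tilde O(\delta+\bar h^2)\,\kappa_{h_1}(X_{i1}-x)+O(1)}n. \tag{11}$$

Let $\eta\asymp1/\log n$ be the logarithmic mesh of $\mathcal G_n$. When $|\log(h_1/g)|\le\eta$, (11) shows that $w_h/\|w_h\|$ is within $C\eta$ of $u_g$. The Gaussian maximal inequality on a net then gives, uniformly over such pairs,

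$$T_h-\xi_g=O_p(\eta\sqrt{\log n})=o_p(1). \tag{12}$$

Next, Lemma 1(c), Condition T and the bound $\gamma\le(2b-a)/8$ give

$$|u_g'A_h\mu|=\tilde O\big(n^{b/2-2\gamma}+n^{\gamma/2}+n^{(a-b)/2+5\gamma/2}\big)=\tilde O(n^{b/2-3\gamma/2}).$$

Let $Q^g$ be the criterion computed from $y-\xi_gu_g$, and let $\hat h^g$ be a measurable minimizer of it. Since $\xi_g$ and $u_g'A_h\epsilon$ are $\tilde O(1)$,

$$Q(h)-Q^g(h)=2\xi_gu_g'A_h(\mu+\epsilon)-\xi_g^2u_g'A_hu_g=\tilde O(n^{b/2-3\gamma/2}).$$

Thus $Q(\hat h^g)\le\min Q+n^{b/2-\gamma}$. By Lemma 3, for some $c>0$ and with probability at least $1-n^{-c}$,

$$\max_{g\in\mathcal G_n}|\log\hat h^g-\log\hat h|\le n^{-c}. \tag{13}$$

Given the regressors, and without restricting the errors to any event, $\xi_g$ is standard normal and independent of $y-\xi_gu_g$. It is therefore independent of $\hat h^g$.

The functions $\pi_g(h)=(1-|\log(h_1/g)|/\eta)_+$ sum to one on $\Theta_n$. There are $O(\log^2n)$ of them, and their Lipschitz constants in $\log h$ are $O(\log n)$. Using (12), then (13), then independence, and then (13) again,

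$$\begin{aligned}E\phi(T_{\hat h},\log\hat h)&=\sum_gE\,\pi_g(\hat h)\,\phi(\xi_g,\log\hat h)+o(1)\\&=\sum_gE\,\pi_g(\hat h^g)\,\phi(\xi_g,\log\hat h^g)+o(1)\\&=\sum_gE\,\pi_g(\hat h^g)\,\phi(Z,\log\hat h^g)+o(1)\\&=E\phi(Z,\log\hat h)+o(1).\end{aligned}$$

All remainders are uniform in $\phi$ and over the regressions considered. ∎
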